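# Lower bounds in the handicap and the rank for Newton algorithms for Cartesian $P_*(\kappa)$ symmetric cone horizontal linear complementarity problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** Darvay and Rigó solve Cartesian $P_*(\kappa)$ horizontal linear complementarity problems over symmetric cones of rank $r$ by interior-point algorithms based on algebraically equivalent transformations (AETs). From a central point with gap $r$, these reach gap $\varepsilon$ in $O((1+\kappa)\sqrt r\log(r/\varepsilon))$ iterations. We show how much can at most be gained by other directions. For a product of $m$ cones of equal rank and $\varepsilon\le r/2$, every deterministic algorithm that sees the problem only through Newton systems needs $\Omega(\min\{m,\sqrt{(1+\kappa)r}\log(r/\varepsilon)\})$ systems, whatever scalings and right-hand sides it uses. We also give one explicit problem that is hard for all AET functions and step lengths, and for which two cones suffice. Our problems become monotone when the blocks are suitably weighted. On that subclass we prove an upper bound of order $\sqrt{(1+\kappa)r}\log(r/\varepsilon)$.

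**JEL code:** C61

**Keywords.** Horizontal linear complementarity problem; Cartesian product of symmetric cones; AET functions; handicap; lower complexity bounds

## 1. Introduction

Kojima et al. [12] showed that interior-point algorithms (IPAs) solve $P_*(\kappa)$ linear complementarity problems (LCPs) in a number of iterations that is linear in the handicap $\kappa$. Asadi et al. [2] introduced the Cartesian symmetric cone horizontal LCP (SCHLCP). Darvay [4] obtained new search directions from algebraically equivalent transformations (AETs) of the central path, and Illés et al. [10] analysed a whole class of AET functions. Darvay and Rigó [5] carried a wider class over to Cartesian $P_*(\kappa)$-SCHLCPs. Every function in their class gives the bound $O((1+\kappa)\sqrt r\log(r/\varepsilon))$, so it is natural to ask how much a different function, or a different use of the Newton system, could gain.

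For LCPs of size $n$ the dependence on $\kappa$ has recently been improved. Ma, Végh and Vladu [14] halve the gap in $O(\min\{(1+\kappa)\sqrt n,\ n^{9/8}\sqrt{1+\kappa}\})$ Newton steps, and they mention the hope of a logarithmic dependence. E.-Nagy and Végh [7] replace $\kappa$ by the best handicap attainable by row scaling, at the price of larger polynomial factors.

The closest lower bounds concern linear programming, where $\kappa=0$. Todd and Ye [18] proved that a family of long-step methods may need $\Omega(n^{1/3})$ iterations. Deza et al. [6] and Mut and Terlaky [15] came close to $\sqrt n$ for path-following methods. Allamigeon et al. [1] ruled out strong polynomiality for log-barrier methods. De Klerk and E.-Nagy [11] showed that $\kappa$ can be exponentially large, which concerns the size of the upper bound rather than the work actually needed. We know of no earlier lower bound that contains a product of powers of the handicap and the rank.

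We prove two such bounds. All methods start from the central point $(e,e)$ and use exact arithmetic. No neighbourhood of the central path is imposed.

1. Suppose that some, but not all, of the blocks have total rank $\ell$. On one explicit problem, every method that steps along Nesterov–Todd (NT) directions given by AET functions needs at least
$$\min\Big\{\ell,\ \tfrac12\sqrt{(1+4\kappa)(r-\ell)}\,\log\tfrac{r-\ell}{\varepsilon}\Big\}$$
iterations (Theorem 3.1). The function, the barrier parameter and the step length may change at every step.
2. Suppose that there are $m$ blocks of equal rank and $\varepsilon\le r/2$. Every deterministic algorithm that accesses the problem only through Newton systems needs
$$\Omega\Big(\min\Big\{m,\ \sqrt{(1+\kappa)r}\,\log\tfrac r\varepsilon\Big\}\Big)$$
systems (Theorem 5.1). This is our main result.

In particular, for LCPs with $\kappa=n$, halving the gap takes $\Omega(n)$ Newton systems in this model, which is the order needed to read the whole matrix. Our hard problems are monotone after a weighting of the blocks. On this subclass, the algorithm of [5] with a larger update attains the order $\sqrt{(1+\kappa)r}\log(r/\varepsilon)$ (Proposition 5.1). We do not prove this upper bound for all $P_*(\kappa)$ problems.

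The first result adapts the chain argument for first-order methods [17] and uses a weighted Helmert matrix [13]. The second uses a resisting oracle in the sense of Nemirovski and Yudin [16]. The difficulty specific to $\kappa>0$ is that an algorithm which knows the weights can scale them away. We therefore choose the weights while the algorithm runs, and we use the barrier argument of Batson, Spielman and Srivastava [3] to keep all earlier answers valid.

Section 2 defines the problems and the algorithms. Section 3 treats the explicit problem. Section 4 constructs the resisting oracle and Section 5 analyses it. Section 6 lists open questions. The Appendix recalls the facts on Euclidean Jordan algebras that we use.

## 2. The problem class and the Newton systems

Let $\mathcal V=\mathcal V_1\times\dots\times\mathcal V_m$ be a product of Euclidean Jordan algebras, called blocks. It has rank $r$, identity $e$ and cone of squares $\mathcal K$. A pair $(x,s)$ is *feasible* if
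$$Qx+Rs=q,\qquad x,s\in\mathcal K .$$
The SCHLCP asks for a feasible pair whose *gap* $\langle x,s\rangle$ is zero. The Cartesian $P_*(\kappa)$-property means that $Qx+Rs=0$ implies
$$(1+4\kappa)\sum_{i\in I_+}\langle x^{(i)},s^{(i)}\rangle+\sum_{i\in I_-}\langle x^{(i)},s^{(i)}\rangle\ge0,$$
where $I_+$ and $I_-$ index the positive and the negative terms.

We use the variables $y=(x+s)/2$ and $z=(x-s)/2$. For block weights $\omega^{(i)}>0$ we write $\|y\|_\omega^2=\sum_i\omega^{(i)}\|y^{(i)}\|^2$.

**Definition 2.1.** The class $\mathcal W(\kappa)$ consists of the problems with $Q=I-C$, $R=-(I+C)$ and $q=-2Ce$, where $C$ is linear and, for some weights $\omega^{(i)}\in[1,1+4\kappa]$, satisfies $\|Cy\|_\omega\le\|y\|_\omega$ for all $y$.

The linear constraint of such a problem reads $z=C(y-e)$. Thus $(e,e)$ is the central point for $\mu=1$, and its gap is $r$.

A *Newton system* is a system
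$$Q\Delta x+R\Delta s=0,\qquad \Delta x+D\Delta s=h, \tag{2.1}$$
where $h\in\mathcal V$ and $D$ is block diagonal with $\langle Da,a\rangle>0$ for $a\ne0$.

**Lemma 2.1.** *Every problem in $\mathcal W(\kappa)$ has the Cartesian $P_*(\kappa)$-property. For such a problem, (2.1) has a unique solution and is equivalent to*
$$\Delta z=C\Delta y,\qquad \Delta y=Z\Delta z+p, \tag{2.2}$$
*where $p=(I+D)^{-1}h$, and $Z=(I+D)^{-1}(D-I)$ is block diagonal with $\|Z\|<1$.*

*Proof.* If $Qx+Rs=0$, then $z=Cy$, so $\sum_i\omega^{(i)}\langle x^{(i)},s^{(i)}\rangle=\|y\|_\omega^2-\|z\|_\omega^2\ge0$. Raising the weights of the positive terms to $1+4\kappa$ and lowering the others to $1$ gives the $P_*(\kappa)$ inequality.

Substitution gives (2.2). If $y=Zz$ with $z\neq0$, then $x=-Ds$ and $s\ne0$. Hence $\|y\|^2-\|z\|^2=-\langle Ds,s\rangle<0$, so $\|Z\|<1$. Since $Z$ is block diagonal, also $\|ZC\|_\omega<1$, and (2.2) is uniquely solvable. □

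Let $w$ be the NT scaling point of a strictly feasible pair and let $v=P(w)^{-1/2}x/\sqrt\mu$. The direction of [5] for an AET function $\varphi$ solves (2.1) with
$$D=P(w),\qquad h=\sqrt\mu\,P(w)^{1/2}f(v), \tag{2.3}$$
where $f(t)=(\varphi(1)-\varphi(t^2))/(t\varphi'(t^2))$. A kernel function $\psi$ gives the same system with $f=-\psi'$.

**Definition 2.2.** An *AET sequence* starts at $(x^0,s^0)=(e,e)$ and consists of strictly feasible pairs $(x^{k+1},s^{k+1})=(x^k,s^k)+\alpha_k(\Delta x,\Delta s)$. The direction is given by (2.1) and (2.3) at $(x^k,s^k)$. The numbers $\alpha_k\in\mathbb R$, $\mu>0$ and the real function $f$ are arbitrary at each step and may depend on the problem.

**Definition 2.3.** A *Newton algorithm* is a deterministic procedure that knows $\mathcal V,\kappa,\varepsilon$ and the feasible pair $(e,e)$, but not $Q,R,q$. It adaptively submits queries $(D,h)$ and receives the solutions of (2.1). It then outputs a feasible pair with gap at most $\varepsilon$. All other computation is free.

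The operator $D$ need not come from an iterate, and intermediate points need not be feasible. Each corrector or higher-order term counts as one query. The choice $D=I$ evaluates $C$, so a product $Qa+Rb$ costs one query. The algorithms of [5] and the path-following steps of [14] fit this definition.

## 3. A problem that is hard for all AET functions

Give weight $1$ to a set of blocks of total rank $\ell$, where $1\le\ell<r$, and weight $1+4\kappa$ to the other blocks. Let $c_1,\dots,c_r$ be a union of Jordan frames of the blocks, with those of the first set listed first. Let $\omega_j$ be the weight of the block of $c_j$ and let $y_j=\langle y,c_j\rangle$. Put
$$W_j=\sum_{i\ge j}\omega_i,\qquad \beta_j=W_j^{-1/2},\qquad M_j=\frac1{W_j}\sum_{i\ge j}\omega_iy_i,$$
and define
$$Cy=-\frac{M_1}{\beta_1}\,c_1+\sum_{j=1}^{\ell-1}\frac{\beta_j}{\beta_{j+1}}(y_j-M_{j+1})\,c_{j+1}. \tag{3.1}$$
For $j<\ell$ we have $W_j=1+W_{j+1}$, and therefore
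$$M_j=\beta_j^2y_j+(1-\beta_j^2)M_{j+1}. \tag{3.2}$$

**Lemma 3.1.** *The operator (3.1) defines a problem in $\mathcal W(\kappa)$.*

*Proof.* By (3.2),
$$W_jM_j^2+\frac{W_{j+1}}{W_j}(y_j-M_{j+1})^2=y_j^2+W_{j+1}M_{j+1}^2 .$$
Summing over $j<\ell$ and using the Cauchy–Schwarz inequality, we get
$$\|Cy\|_\omega^2=\sum_{j<\ell}y_j^2+W_\ell M_\ell^2\le\sum_j\omega_jy_j^2\le\|y\|_\omega^2 .\qquad\square$$

The next lemma shows that each step separates at most one further coordinate from the rest. Let $\mathcal B_k=\operatorname{span}\{c_1,\dots,c_k\}$ and $\mathcal A_k=\mathcal B_k+\mathbb Re$.

**Lemma 3.2.** *Every AET sequence for (3.1) satisfies $y^k\in\mathcal A_k$ and $z^k\in\mathcal B_k$ for $k<\ell$.*

*Proof.* The claim holds for $k=0$. Suppose that it holds for some $k<\ell-1$. Then $x^k$ and $s^k$ lie in $\mathcal A_k$ and have the same coefficient at every $c_j$ with $j>k$. By (A1) of the Appendix,
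$$p\in\mathcal A_k,\qquad Zc_j=\frac{x_j^k-s_j^k}{x_j^k+s_j^k}\,c_j .$$
In particular $Z\mathcal B_{k+1}\subseteq\mathcal B_k$.

If $y\in\mathcal A_k$, then $y_j=M_{j+1}$ for $k<j<\ell$, so $C\mathcal A_k\subseteq\mathcal B_{k+1}$. Thus $ZC$ preserves $\mathcal A_k$. From (2.2) we obtain $\Delta y=\sum_{i\ge0}(ZC)^ip\in\mathcal A_k$ and $\Delta z\in\mathcal B_{k+1}$. □

**Theorem 3.1.** *If an AET sequence for the problem (3.1) satisfies $\langle x^k,s^k\rangle\le\varepsilon$, then*
$$k\ge\min\Big\{\ell,\ \frac12\sqrt{(1+4\kappa)(r-\ell)}\,\log\frac{r-\ell}{\varepsilon}\Big\}.$$

*Proof.* Let $k<\ell$ and $(x,s)=(x^k,s^k)$, and put $\Phi_j=M_j+\beta_jz_j$. The equation $z=C(y-e)$ gives $\Phi_1=1$ and $\Phi_{j+1}=(1-\beta_j)M_{j+1}+\beta_jy_j$ for $j<\ell$. By (3.2),
$$(1+\beta_j)\Phi_{j+1}=M_j+\beta_jy_j=\Phi_j+\beta_js_j\ge\Phi_j .$$
By Lemma 3.2, $x_j=s_j=\Phi_{k+1}$ for all $j>k$. Since $W_j\ge(1+4\kappa)(r-\ell)$ for $j\le\ell$,
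$$\langle x,s\rangle\ge(r-k)\prod_{j\le k}(1+\beta_j)^{-2}\ge(r-\ell)\exp\Big(-\frac{2k}{\sqrt{(1+4\kappa)(r-\ell)}}\Big).\qquad\square$$

## 4. A resisting oracle for Newton algorithms

A Newton algorithm can break the ties used in Lemma 3.2, so we now adapt the problem to the queries. We first state the form of the barrier argument of [3] that we need. Quadratic forms are identified with their matrices; $\operatorname{tr}(A^{-1}G)$ does not depend on the basis.

**Lemma 4.1.** *Let $A$ be positive definite, let $G=\sum_iG_i$ be a finite sum of positive semidefinite forms, and let $\delta>0$ and $\Psi=\operatorname{tr}(A^{-1}G)$. There are at most $4\Psi+4/\delta$ exceptional indices such that, for any other indices $i,i'$, possibly equal, the form $A'=A+\delta G-G_i-G_{i'}$ is positive definite and $\operatorname{tr}(A'^{-1}G)\le\Psi$.*

*Proof.* Choose a basis in which $A+\delta G=I$. Then
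$$\Psi=\operatorname{tr}((I-\delta G)^{-1}G)\ge\operatorname{tr}G+\delta\operatorname{tr}G^2 .$$
Call $i$ exceptional if $\operatorname{tr}G_i>\frac14$ or $\operatorname{tr}(G_iG)>\frac\delta4\operatorname{tr}G^2$. There are at most $4\Psi+4/\delta$ such indices. For other $i,i'$, the form $H=G_i+G_{i'}$ satisfies $H\preceq I/2$, so $(I-H)^{-1}\preceq I+2H$. Hence $\operatorname{tr}(A'^{-1}G)\le\operatorname{tr}G+2\operatorname{tr}(HG)\le\Psi$. □

Assume that all blocks have rank $r/m$ and that $m\ge10^8$. Form $g=\lfloor m/1000\rfloor$ *groups* of $1000$ blocks each. Let $c_1,\dots,c_n$ be a union of Jordan frames of the grouped blocks, and identify its span with $\mathbb R^n$. Then $n\ge0.999r$, and each group owns $n/g\ge1000$ indices.

In this section a *query* is an equation $y=Zz+p$ for $u=(y,z)\in\mathbb R^{2n}$, where $\|Z\|<1$ and $Z$ is block diagonal with respect to the groups. Set
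$$\lambda=1+2\kappa,\quad\Lambda=\lambda n,\quad\vartheta=\frac{100}{\sqrt\Lambda}\le0.02,\quad\delta=\frac{40}g,\quad\gamma_k=2\kappa(1+\delta)^k .$$
The construction has at most $10^{-4}g$ rounds, so $(1+\delta)^k\le1.005$ throughout.

Initially all groups are *heavy*. Round $k$ makes one group *light* and marks a pair $J_k$ of its indices. Let $T_k$ be the set of indices that are still heavy after round $k$, and let $S_k=J_1\cup\dots\cup J_k$. The weights after round $k$ are $\omega_j^k=1+\gamma_k$ for $j\in T_k$ and $\omega_j^k=1$ otherwise. Define
$$[u,u']_k=\sum_j\omega^k_j(y_jy_j'-z_jz_j'),\qquad[u]_k=[u,u]_k,\qquad \Omega_k=\sum_{j\notin S_k}\omega_j^k .$$

Each marked index $j$ receives a sign $\sigma_j$. Its *slack* is $\pi_j(u)=y_j-\sigma_jz_j$, which is either $s_j$ or $x_j$. The vector $\chi_j=(c_j,\sigma_jc_j)$ has all slacks zero, and
$$[\chi_j,u]_k=\pi_j(u)\qquad(j\in S_k). \tag{4.1}$$

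Round $i$ produces two vectors $a_i,b_i\in\mathbb R^{2n}$. Let $\mathcal L_k=\operatorname{span}\{a_i,b_i:i\le k\}$. We maintain the following properties after round $k$, for all $i\le k$.

- **(P1)** Both $a_i$ and $b_i$ have $z_j=0$ for $j\notin S_i$, and $\pi_j=0$ for $j\in S_{i-1}$.
- **(P2)** We have $y_j(a_i)=\vartheta$ for $j\notin S_i$, and $\pi_j(a_i)=1$ for $j\in J_i$. One slack of $b_i$ on $J_i$ is at least $\frac12$ and the other is at most $-\frac12$. Also $\sum_{j\notin S_{i-1}}\omega_j^iy_j(b_i)^2=4$.
- **(P3)** The space $\mathcal L_{i-1}$ and the vectors $a_i,b_i$ are mutually orthogonal for $[\cdot,\cdot]_i$. Also $[a_i]_i=\vartheta^2\Omega_i+2$ and $[b_i]_i=2$.
- **(P4)** On $\mathcal L_k$, the form $A=[\cdot]_k$ is positive definite, and $G(u)=\gamma_k\sum_{j\in T_k}y_j^2$ satisfies $\operatorname{tr}(A^{-1}G)\le3k(1+\delta)^k$.
- **(P5)** Certain numbers $B_1,\dots,B_k>0$, updated in every round, satisfy
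$$\sum_{l\le k}\frac{(1-\vartheta)^{k-l}}{B_l}\sum_{j\in T_k}y_j(b_l)^2\le\frac n{40}.$$

These hold trivially for $k=0$. Property (P2) implies
$$\sum_{j\in T_i}y_j(b_i)^2\le4/\lambda . \tag{4.2}$$
By (P1) and (P2), the matrix of slacks of the $a_i,b_i$ is block triangular with nonsingular $2\times2$ diagonal blocks. Hence
$$(\pi_j)_{j\in S_k}:\mathcal L_k\to\mathbb R^{S_k}\ \text{ is bijective.} \tag{4.3}$$

The next three lemmas carry out round $k$. They assume (P1)–(P5) after round $k-1$.

**Lemma 4.2.** *There are a heavy group $\Gamma$ and a set $E\subseteq\Gamma$ of at least $500$ indices such that the following hold with $T_k=T_{k-1}\setminus\Gamma$.*

*(i) On $\mathcal L_{k-1}$, the form $[\cdot]_k$ is positive definite, and the trace of $\gamma_k\sum_{j\in T_k}y_j^2$ relative to it is at most $3(k-1)(1+\delta)^k$.*

*(ii) For every pair $J\subseteq E$, the numbers*
$$B_l^+=B_l+(1-\vartheta)^{k-l}\Big(\frac{40}n\sum_{j\in T_{k-1}}y_j(b_l)^2-\sum_{j\in J}y_j(b_l)^2\Big),\qquad l<k, \tag{4.4}$$
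*are positive and satisfy*
$$\sum_{l<k}\frac{(1-\vartheta)^{k-l}}{B_l^+}\sum_{j\in T_k}y_j(b_l)^2\le(1-\vartheta)\frac n{40}.$$

*Proof.* Apply Lemma 4.1 on $\mathcal L_{k-1}$ with $A=[\cdot]_{k-1}$, the parameter $\delta$, and the forms $G_\Gamma=\gamma_{k-1}\sum_{j\in\Gamma}y_j^2$ of the heavy groups. By (P4), at most $13k+g/10\le0.11g$ groups are exceptional.

Apply it again with $A=\operatorname{diag}(B_l)_{l<k}$, the parameter $40/n$, and
$$G_j=\operatorname{diag}\big((1-\vartheta)^{k-l}y_j(b_l)^2\big)_{l<k},\qquad j\in T_{k-1}.$$
By (P5), $\Psi\le(1-\vartheta)n/40$, so at most $n/5$ indices are exceptional. Thus at most $0.4g$ groups have more than half of their indices exceptional.

At least $0.99g$ groups are heavy, so some heavy group $\Gamma$ is of neither kind. Let $E$ be the set of its nonexceptional indices. Then (ii) follows from the second application.

For (i), use the notation of the first application. Vectors of $\mathcal L_{k-1}$ have $z=0$ on $T_{k-1}$, so on this space
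$$[\cdot]_k=A+\delta G-(1+\delta)G_\Gamma\succeq A+\delta G-2G_\Gamma,\qquad\gamma_k\sum_{j\in T_k}y_j^2\preceq(1+\delta)G .$$
Lemma 4.1 and (P4) now give (i). □

The following lemma answers the query.

**Lemma 4.3.** *Suppose that a query has no solution in $\mathcal L_{k-1}$. Then there are a pair $J_k\subseteq E$, signs on it, and a vector $b_k$ meeting the requirements on $b_k$ in (P1)–(P3), such that the query has a solution in $\mathcal L_{k-1}+\mathbb Rb_k$.*

*Proof.* Write $S=S_{k-1}$, let $U$ be its complement, and put $\|y\|_U^2=\sum_{j\in U}\omega_j^ky_j^2$. Take $\zeta\in\mathbb R^E$, extended by zero to $U$. We look for $\bar u\in\mathcal L_{k-1}$ and $b\in\mathbb R^{2n}$ such that
$$\bar u+b\text{ solves the query},\quad[b,\mathcal L_{k-1}]_k=0,\quad\pi_j(b)=0\ (j\in S),\quad z_U(b)=\zeta. \tag{4.5}$$
This linear system has $2n+|S|$ equations and as many unknowns. Any solution satisfies
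$$[b]_k=\|y(b)\|_U^2-\|\zeta\|^2,\qquad[\bar u+b]_k=[\bar u]_k+[b]_k .$$

Consider first $p=0$. Since $\|Z\|<1$ and the weights are constant on groups, $[\bar u+b]_k\le0$, with equality only for $\bar u+b=0$. By Lemma 4.2(i), this gives $\|y(b)\|_U\le\|\zeta\|$, and for $\zeta=0$ it forces $\bar u=b=0$. So (4.5) is uniquely solvable for all $p$ and $\zeta$. For the given $p$ we can write
$$y_U(b)=F\zeta+\xi,\qquad\text{where }\ \|F\zeta\|_U\le\|\zeta\| .$$

We claim that $\xi\ne0$. Otherwise, for $\zeta=0$, the vector $b$ is a combination of the $\chi_j$ with $j\in S$. It is orthogonal to $\mathcal L_{k-1}$, so (4.1) and (4.3) give $b=0$. Then $\bar u$ solves the query, contrary to the assumption.

At most $256$ indices have $|\xi_j|>\|\xi\|_U/16$. Removing them from $E$ leaves a set $E'$ with $|E'|\ge244$. Each column of $F$ has at most $16$ entries of modulus greater than $\frac14$, and $16|E'|<\binom{|E'|}2$. Hence $E'$ contains a pair $J_k=\{j,j'\}$ with $|F_{jj'}|,|F_{j'j}|\le\frac14$.

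Choose the signs so that $\sigma_jF_{jj}\le0$ and $\sigma_{j'}F_{j'j'}\le0$. Let $\zeta=\tau(-\sigma_jc_j+\sigma_{j'}c_{j'})$. Since $\xi\ne0$ and $\|F\zeta\|_U\le\sqrt2\,\tau$, continuity gives some $\tau>0$ with $\|F\zeta+\xi\|_U=2\tau$. For this $\tau$ we have $\|\xi\|_U\le4\tau$, so $|\xi_j|,|\xi_{j'}|\le\tau/4$. Therefore
$$\pi_j(b)=\tau-\tau\sigma_jF_{jj}+\tau\sigma_{j'}F_{jj'}+\xi_j\ge\tau/2,$$
$$\pi_{j'}(b)=-\tau+\tau\sigma_{j'}F_{j'j'}-\tau\sigma_jF_{j'j}+\xi_{j'}\le-\tau/2 .$$
Also $[b]_k=4\tau^2-2\tau^2$. Thus $b_k=b/\tau$ has the required properties. □

**Lemma 4.4.** *There is a vector $a_k$ for which (P1)–(P5) hold after round $k$, if the $B_l$ are updated by (4.4) with $J=J_k$ and we set $B_k=160/(\vartheta\Lambda)$.*

*Proof.* Let $a$ have $z=0$, and let its $y$-part equal $0$ on $S_{k-1}$, $1$ on $J_k$ and $\vartheta$ elsewhere. Put $a_k=a+\sum_{j\in S_k}\alpha_j\chi_j$. Then (P1) and (P2) hold for all coefficients $\alpha_j$. By (4.1),
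$$[a_k]_k=\vartheta^2\Omega_k+2+2\sum_{j\in J_k}\alpha_j,\qquad[a_k,b_k]_k=[a,b_k]_k+\sum_{j\in J_k}\alpha_j\pi_j(b_k).$$
The two slacks of $b_k$ on $J_k$ differ. So we can choose the two coefficients on $J_k$ with sum zero and with $[a_k,b_k]_k=0$. By (4.1) and (4.3), the coefficients on $S_{k-1}$ can then be chosen to make $a_k$ orthogonal to $\mathcal L_{k-1}$. This proves (P3).

By orthogonality and Lemma 4.2(i), the form $[\cdot]_k$ is positive definite on $\mathcal L_k$. The new vectors add
$$G(b_k)/[b_k]_k+G(a_k)/[a_k]_k\le2+1$$
to the trace, which proves (P4). By (4.2), the term $l=k$ in (P5) is at most $\vartheta n/40$. Together with Lemma 4.2(ii), this proves (P5). □

The oracle can now be summarized.

> **Algorithm 4.1: answering a query after $k-1$ rounds**
>
> **if** the query has a solution in $\mathcal L_{k-1}$ **then** return it, without playing a round;
>
> **else begin**
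>
>   make the group $\Gamma$ of Lemma 4.2 light;
>
>   choose $J_k$ and $b_k$ by Lemma 4.3;
>
>   choose $a_k$ and update the $B_l$ by Lemma 4.4;
>
>   return the solution of the query in $\mathcal L_k$;
>
> **end.**

## 5. Complexity analysis

Suppose that $K\le10^{-4}g$ rounds have been played. We first show that each $b_l$ is small, on average, at the indices marked after it.

**Lemma 5.1.** *For every $l\le K$,*
$$\sum_{i=l+1}^K(1-\vartheta)^{i-l}\max_{j\in J_i}|y_j(b_l)|\le0.18 .$$

*Proof.* The number $B_l$ starts at $160/(\vartheta\Lambda)$. By (4.2), the positive terms in (4.4) add at most another $160/(\vartheta\Lambda)$ over all rounds. Since $B_l$ stays positive,
$$\sum_{i>l}(1-\vartheta)^{i-l}\sum_{j\in J_i}y_j(b_l)^2\le\frac{320}{\vartheta\Lambda}.$$
By the Cauchy–Schwarz inequality, the square of the sum in the lemma is at most $320/(\vartheta^2\Lambda)=0.032<0.18^2$. □

Put $t_i=(1-\vartheta)^i$, $u^0=(\sum_jc_j,0)$ and $u^i=u^{i-1}-t_{i-1}a_i$. By (P1), (P2) and induction, $u^i$ has zero slacks on $S_i$, and $(y_j,z_j)=(t_i,0)$ for $j\notin S_i$.

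**Lemma 5.2.** *The numbers $X_i=[u^K,a_i]_K$ and $Y_i=[u^K,b_i]_K$ satisfy*
$$0.98\,\vartheta\Lambda t_i\le X_i\le1.02\,\vartheta\Lambda t_i,\qquad|Y_i|\le0.03\,\vartheta\Lambda t_i .$$

*Proof.* We have $[u^i]_i=\Omega_it_i^2$ and $[u^{i-1}]_i=(\Omega_i+2)t_{i-1}^2$. Expanding $[u^i+t_{i-1}a_i]_i$ and using (P3), we get
$$[u^i,a_i]_i=\vartheta\Omega_it_i .$$
By (P1)–(P3) and the Cauchy–Schwarz inequality,
$$|[u^i,b_i]_i|=|[u^{i-1},b_i]_i|=t_{i-1}\Big|\sum_{j\notin S_{i-1}}\omega_j^iy_j(b_i)\Big|\le2t_{i-1}\sqrt{\Omega_i+2}.$$
Here $0.999\Lambda\le\Omega_i<\Omega_i+2\le1.005\Lambda$, so the last bound is at most $2.1\,t_i\sqrt\Lambda$.

It remains to account for later changes of the weights. Let $u\in\{a_i,b_i\}$ and $l>i$. Since $[a_l,u]_l=0$,
$$[u^l,u]_l-[u^{l-1},u]_{l-1}=t_{l-1}\sum_{j\in T_{l-1}}(\omega_j^l-\omega_j^{l-1})\,y_j(u).$$
With $\Delta_j=\sum_{l=1}^K|\omega_j^l-\omega_j^{l-1}|$, this gives
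$$|[u^K,u]_K-[u^i,u]_i|\le t_i\sum_{j\in T_i}\Delta_j|y_j(u)|. \tag{5.1}$$

We have $\Delta_j\le0.005\lambda$ on $T_K$. There are at most $10^{-4}n$ other indices, and for them $\Delta_j\le1.01\lambda$. Hence $\sum_j\Delta_j\le0.01\Lambda$.

For $u=a_i$, the right side of (5.1) is at most $0.01\,\vartheta\Lambda t_i$, which proves the first claim. For $u=b_i$, by (4.2) and the Cauchy–Schwarz inequality, it is at most $t_i\sqrt{0.01\Lambda\cdot4.04}$. Thus $|Y_i|\le3t_i\sqrt\Lambda=0.03\,\vartheta\Lambda t_i$. □

The next lemma bounds the gap of every nonnegative point that can be assembled from the answers.

**Lemma 5.3.** *If $u\in u^0+\mathcal L_K$ satisfies $x_j,s_j\ge0$ for all $j$, then $\sum_jx_js_j\ge0.999\,n\,t_K^2$.*

*Proof.* Define $\eta_K,\dots,\eta_1$ by $\eta_i+\vartheta\sum_{l>i}\eta_l=X_i$. Solving this recursion and using Lemma 5.2, we find
$$0\le\sum_{l>i}\eta_l=\sum_{l>i}(1-\vartheta)^{l-i-1}X_l\le1.02\,\Lambda t_i\,\frac{1-\vartheta}{2-\vartheta}\le0.51\,\Lambda t_i .$$
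Therefore
$$0.47\,\vartheta\Lambda t_i\le\eta_i\le1.02\,\vartheta\Lambda t_i. \tag{5.2}$$

Write $u=u^K+\bar u$ with $\bar u=\sum_i(\alpha_ia_i+\rho_ib_i)$. For $j\in J_i$, properties (P1) and (P2) give
$$0\le\pi_j(u)=\alpha_i+\vartheta\sum_{l<i}\alpha_l+\rho_i\pi_j(b_i)+\sum_{l<i}\rho_ly_j(b_l).$$
For one of the two indices $j\in J_i$ we have $\rho_i\pi_j(b_i)\le-|\rho_i|/2$. Hence
$$\alpha_i+\vartheta\sum_{l<i}\alpha_l\ge\frac{|\rho_i|}2-\sum_{l<i}|\rho_l|\max_{j\in J_i}|y_j(b_l)| .$$
Multiply by $\eta_i$ and sum over $i$. By (5.2) and Lemmas 5.1 and 5.2,
$$\sum_l\alpha_lX_l\ge(0.235-1.02\cdot0.18)\sum_l|\rho_l|\,\vartheta\Lambda t_l\ge\sum_l|\rho_l||Y_l| .$$

This implies $[u^K,\bar u]_K\ge0$. Also $[\bar u]_K\ge0$ by (P4). Consequently
$$(1+\gamma_K)\sum_jx_js_j\ge[u]_K\ge[u^K]_K\ge(1+\gamma_K)|T_K|\,t_K^2 .$$
Since $|T_K|\ge0.999n$, the lemma follows. □

**Theorem 5.1.** *Let $\mathcal V$ have $m$ blocks of equal rank, let $\kappa\ge0$ and let $0<\varepsilon\le r/2$. If a Newton algorithm uses at most $N$ queries on every problem in $\mathcal W(\kappa)$, then*
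$$N+1\ge\min\Big\{10^{-8}m,\ \frac1{220}\sqrt{(1+2\kappa)r}\,\log\frac r\varepsilon\Big\}.$$
*In particular, the bound holds for algorithms that handle all Cartesian $P_*(\kappa)$-SCHLCPs with $(e,e)$ feasible.*

*Proof.* We may assume $N+1\le10^{-8}m$. Then $m\ge10^8$ and $N+1\le10^{-4}g$. Let $\Pi$ be the orthogonal projection of $\mathcal V$ onto $\mathbb R^n$. It is block diagonal.

Write each query of the algorithm in the form (2.2), and pass the query $y=\Pi Zz+\Pi p$ to Algorithm 4.1. If the reply is $(y,z)$, answer with $\Delta z=z$ and $\Delta y=Zz+p$. Note that $\Pi\Delta y=y$.

After any number $k$ of rounds, these answers are those of a problem in $\mathcal W(\kappa)$. Indeed, by (P4), $\mathcal L_k$ is the graph of a linear map $y\mapsto z$ on a subspace of $\mathbb R^n$, and this map is a strict contraction for the weights $\omega^k$. Extend it by zero on the weighted orthogonal complement, call the result $C_0$, and put $C=C_0\Pi$. Give the ungrouped blocks weight $1$. Since $\gamma_k\le4\kappa$, the operator $C$ meets Definition 2.1, and every answer so far satisfies $\Delta z=C\Delta y$.

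The algorithm therefore stops after at most $N$ queries. Let $(x,s)$ be its output, with associated variables $(y,z)$. Process one more query, with $Z=0$ and $p=y-e$. Then fix $C$ as above, after a total of $K\le N+1$ rounds.

The output must be feasible for this problem, so $z=C(y-e)$. The extra query then shows that $(\Pi y,z)\in u^0+\mathcal L_K$. The numbers $x_j=\langle x,c_j\rangle$ and $s_j=\langle s,c_j\rangle$ are nonnegative. By Lemma 5.3,
$$\varepsilon\ge\|y\|^2-\|z\|^2\ge\|\Pi y\|^2-\|z\|^2\ge0.999\,n(1-\vartheta)^{2K}\ge0.99\,r\exp\Big(-\frac{210(N+1)}{\sqrt{\lambda r}}\Big).$$
Finally, $\log(0.99r/\varepsilon)\ge0.98\log(r/\varepsilon)$ because $\varepsilon\le r/2$. □

To see that these bounds are sharp on $\mathcal W(\kappa)$, we repeat the analysis of the square-root direction [4, 20] in a weighted norm. As in [14], the weights occur only in the analysis.

**Proposition 5.1.** *Let $\nu=(2(1+4\kappa)r)^{-1/2}$ and $0<\varepsilon<r$. Run the full NT-step algorithm of [5] on a problem in $\mathcal W(\kappa)$, starting from $(e,e)$ and $\mu=1$, with $\varphi(t)=\sqrt t$ and $1-\theta=(1+\nu)^{-2}$. Its iterates are strictly feasible, and it reaches gap at most $\varepsilon$ within*
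$$2+\Big(\sqrt{(1+4\kappa)r/2}+\tfrac14\Big)\log\frac r\varepsilon$$
*iterations.*

*Proof.* We show that $\|e-v\|_\omega^2\le\frac34$ before every step. Initially $v=e$.

Let $d_x=P(w)^{-1/2}\Delta x/\sqrt\mu$, $d_s=P(w)^{1/2}\Delta s/\sqrt\mu$ and $d=(d_x-d_s)/2$. Since $d_x+d_s=2(e-v)$, we have $v+d_x=e+d$ and $v+d_s=e-d$. Moreover,
$$\|e-v\|_\omega^2-\|d\|_\omega^2=\frac1\mu\sum_i\omega^{(i)}\langle\Delta x^{(i)},\Delta s^{(i)}\rangle\ge0 .$$
All weights are at least $1$, so the eigenvalues of $d$ have modulus at most $\sqrt3/2$. The new pair is therefore strictly feasible, and its gap is $\mu(r-\|d\|^2)\le\mu r$.

By (A2), in each block the new scaled vector $\bar v$ has the eigenvalues of $(e-d^2)^{1/2}$. For $|t|\le\sqrt3/2$ we have $1-\sqrt{1-t^2}\le|t|/\sqrt3$. Hence $\|e-\bar v\|_\omega^2\le\frac14$.

The update of $\mu$ replaces $\bar v$ by $(1+\nu)\bar v$. Both $e-\bar v$ and $\bar v$ lie in $\mathcal K$, so
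$$\|e-(1+\nu)\bar v\|_\omega^2\le\|e-\bar v\|_\omega^2+\nu^2\|\bar v\|_\omega^2\le\tfrac14+\tfrac12 .$$
After $k\geq1$ steps the gap is thus at most $r(1+\nu)^{-2(k-1)}$. The inequality $1/\log(1+\nu)\le1/\nu+\frac12$ completes the proof. □

Suppose that $\varepsilon\le r/2$, that $\ell/r\to0$, and that the second term in Theorem 3.1 is the smaller one. Then the ratio of this upper bound to that lower bound tends to $\sqrt2$. For the nonnegative orthant we obtain the order of the complexity over the whole parameter range.

**Corollary 5.1.** *Let $\mathcal K=\mathbb R^n_+$, $\kappa\ge0$ and $0<\varepsilon\le n/2$. The least worst-case number $N$ of queries of a Newton algorithm on $\mathcal W(\kappa)$ satisfies*
$$N+1=\Theta\Big(\min\Big\{n,\ \sqrt{(1+\kappa)n}\,\log\frac n\varepsilon\Big\}\Big).$$
*If Newton algorithms halve the gap of all $P_*(\kappa)$-LCPs with $O((1+\kappa)^an^b)$ queries, up to factors polylogarithmic in $n$ and $\kappa$, then $b\ge\frac12$ and $a+b\ge1$.*

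*Proof.* Here $m=r=n$, and $n$ queries with $D=I$ determine $C$. The first claim therefore follows from Theorem 5.1 and Proposition 5.1.

The operator $C$ constructed for Theorem 5.1 is a strict contraction in the weighted norm. So that problem is a standard LCP with matrix $(I+C)^{-1}(I-C)$. Taking $\varepsilon=n/2$, first with $\kappa=0$ and then with $\kappa=n$, proves the second claim. □

## 6. Conclusions and further research

In the ranges covered by Theorems 3.1 and 5.1, the iteration bound of [5] can be improved by at most a factor of order $\sqrt{1+\kappa}$. This holds for any choice of AET functions and, with many blocks of equal rank, for any deterministic use of Newton systems. On $\mathcal W(\kappa)$ the whole of this gain is obtained with $\varphi(t)=\sqrt t$. For LCPs, a Newton algorithm with polylogarithmic dependence on $\kappa$ must pay a factor nearly linear in $n$. This is so even though a row scaling makes our problems monotone, so that their optimized handicap in the sense of [7] is zero.

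We have not optimized the constants in Theorem 5.1. The theorem does not cover randomized algorithms, or algorithms that read the entries of $Q$ and $R$ or use their adjoints. We also leave open whether Newton algorithms attain the order $\sqrt{(1+\kappa)r}\log(r/\varepsilon)$ on the whole Cartesian $P_*(\kappa)$ class, and whether the term $m$ can be increased for nonpolyhedral cones.

## Appendix

We use the inner product $\langle x,s\rangle=\operatorname{tr}(x\circ s)$ and its norm; see [8, 9] for background. The cone $\mathcal K$ is self-dual. A Jordan frame $c_1,\dots,c_r$ is an orthonormal family in $\mathcal K$ with sum $e$. A union of Jordan frames of the blocks is a Jordan frame of $\mathcal V$. For $v=\sum_jv_jc_j$ one sets $f(v)=\sum_jf(v_j)c_j$.

For $w\in\operatorname{int}\mathcal K$, the quadratic representation $P(w)$ is block diagonal and positive definite, and $P(w)^{\pm1/2}$ preserve $\operatorname{int}\mathcal K$. The NT scaling point of $x,s\in\operatorname{int}\mathcal K$ is the unique $w\in\operatorname{int}\mathcal K$ with $P(w)s=x$.

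**(A1)** If $x=\sum_jx_jc_j$ and $s=\sum_js_jc_j$ have positive coefficients, then $w=\sum_j\sqrt{x_j/s_j}\,c_j$. Moreover $P(w)c_j=(x_j/s_j)c_j$ and $v=\sum_j\sqrt{x_js_j/\mu}\,c_j$.

**(A2)** ([19, Proposition 5.9.3]; also [5, Lemma 5.5].) After a strictly feasible full NT step, the scaled vector $\bar v$ has the same eigenvalues as $\big(P(v+d_x)^{1/2}(v+d_s)\big)^{1/2}$. We apply this in each block.

## References

[1] Allamigeon, X., Benchimol, P., Gaubert, S., Joswig, M.: Log-barrier interior point methods are not strongly polynomial, SIAM J. Appl. Algebra Geom. 2, 140–178 (2018)

[2] Asadi, S., Mansouri, H., Darvay, Zs., Zangiabadi, M.: On the $P_*(\kappa)$ horizontal linear complementarity problems over Cartesian product of symmetric cones, Optim. Methods Softw. 31, 233–257 (2016)

[3] Batson, J., Spielman, D.A., Srivastava, N.: Twice-Ramanujan sparsifiers, SIAM J. Comput. 41, 1704–1721 (2012)

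[4] Darvay, Zs.: New interior-point algorithms in linear programming, Adv. Model. Optim. 5, 51–92 (2003)

[5] Darvay, Zs., Rigó, P.R.: Interior-point algorithms for symmetric cone horizontal linear complementarity problems based on a new class of algebraically equivalent transformations, Corvinus Economics Working Papers 04/2022 (2022)

[6] Deza, A., Nematollahi, E., Terlaky, T.: How good are interior point methods? Klee–Minty cubes tighten iteration-complexity bounds, Math. Program. 113, 1–14 (2008)

[7] E.-Nagy, M., Végh, L.A.: Handicap reduction for linear complementarity problems, arXiv:2605.10701 (2026)

[8] Faraut, J., Korányi, A.: Analysis on Symmetric Cones, Oxford University Press, New York (1994)

[9] Faybusovich, L.: Linear systems in Jordan algebras and primal-dual interior-point algorithms, J. Comput. Appl. Math. 86, 149–175 (1997)

[10] Illés, T., Rigó, P.R., Török, R.: Unified approach of primal-dual interior-point algorithms for a new class of AET functions, Corvinus Economics Working Papers 02/2022 (2022)

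[11] de Klerk, E., E.-Nagy, M.: On the complexity of computing the handicap of a sufficient matrix, Math. Program. 129, 383–402 (2011)

[12] Kojima, M., Megiddo, N., Noma, T., Yoshise, A.: A Unified Approach to Interior Point Algorithms for Linear Complementarity Problems, Lecture Notes in Comput. Sci. 538, Springer (1991)

[13] Lancaster, H.O.: The Helmert matrices, Amer. Math. Monthly 72, 4–12 (1965)

[14] Ma, H., Végh, L.A., Vladu, A.: Newton steps are faster for linear complementarity problems, arXiv:2611.07815 (2026)

[15] Mut, M., Terlaky, T.: A tight iteration-complexity upper bound for the MTY predictor-corrector algorithm via redundant Klee–Minty cubes, Optimization Online (2014)

[16] Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization, Wiley (1983)

[17] Nesterov, Yu.: Introductory Lectures on Convex Optimization, Kluwer (2004)

[18] Todd, M.J., Ye, Y.: A lower bound on the number of iterations of long-step primal-dual linear programming algorithms, Ann. Oper. Res. 62, 233–252 (1996)

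[19] Vieira, M.V.C.: Jordan algebraic approach to symmetric optimization, PhD thesis, Delft University of Technology (2007)

[20] Wang, G.Q., Bai, Y.Q.: A new full Nesterov–Todd step primal-dual path-following interior-point algorithm for symmetric optimization, J. Optim. Theory Appl. 154, 966–985 (2012)
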